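# A Sharp Pointwise Lower Bound on the Denoising Loss of Every Score Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The denoising score matching (DSM) loss at a data point is an inexpensive estimator of local intrinsic dimension (LID). Yeats et al. justify it by showing that the dimension $d$ lower bounds the *population average* of the loss when curvature and density variation are neglected. An average says little about individual points, and the existing pointwise theory concerns exact scores rather than trained models.

We prove a pointwise lower bound for every score model at every noise level, with explicit terms for curvature, density variation and data thickness. For thin data and small noise, it says that the loss is at least $d-2\log(1/\alpha)$ on all but an $\alpha$ fraction of the data, however large the intrinsic and ambient dimensions are. Consequently, the mean absolute error of the estimator equals the population loss minus $d$, up to an additive $4/e$. The tail is sharp. On every rectifiable distribution, the largest fraction of points at which a model can have loss at most $\ell<d$ is, in the small-noise limit, $(\ell/d)^{d/2}$ up to lower-order terms in the exponent.

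## 1 Introduction

High-dimensional data often vary in only a few directions near a given point. The number of such directions is the LID, and denoising models have become a practical way to measure it [4, 5]. Yeats et al. [1] proposed a particularly cheap method: report the DSM loss of the model at the query point.

Their main theorem considers a $d$-dimensional manifold in $\mathbb R^n$ with Gaussian thickness $\hat\sigma$. If the noise level $\sigma$ is negligible against the scales of curvature and density variation, it states that every model $\theta$ satisfies

$$\mathbb E_x[\mathcal L_{\rm DSM}(x,\sigma,\theta)]\ \ge\ d+(n-d)\frac{\hat\sigma^2}{\sigma^2+\hat\sigma^2}.\tag{1}$$

This leaves two gaps. First, the estimator is local but (1) is an average. For thin data, (1) would allow a model to report $0$ on half of the points and $2d$ on the other half. Second, the proof treats the manifold as flat and the density as constant, and the resulting error is not quantified. Read as an exact inequality, (1) fails on the unit sphere of dimension $d\ge2$ for every small $\sigma$ (Appendix B).

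We close both gaps, with the following contributions:

- We prove a finite-noise, pointwise version of (1) for every measurable model (Theorem 3.2). It requires no reach assumption, so the manifold may intersect itself. For thin data, no term depends on $n$.
- We deduce that the population loss determines the mean absolute error of the estimator up to a dimension-free constant and explicit finite-noise terms (Corollary 3.4).
- We remove the curvature and density assumptions in the small-noise limit, and construct models showing that the tail exponent is optimal on every rectifiable distribution (Theorem 3.5).

## 2 Background and Related Work

**The Denoising Loss.** A *model* $\theta$ is any Borel map $\epsilon_\theta:\mathbb R^n\to\mathbb R^n$, with score $s_\theta=-\epsilon_\theta/\sigma$. Its pointwise loss [1, 2] is

$$\mathcal L_{\rm DSM}(x,\sigma,\theta)=\mathbb E_{\epsilon\sim\mathcal N(0,I_n)}\,|\epsilon-\epsilon_\theta(x+\sigma\epsilon)|^2 .$$

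We write $\mathcal L(x)$ when $\sigma$ and $\theta$ are fixed.

**Bounds on the Average Loss.** The small-noise limit of the optimal average loss is the MMSE dimension of Wu and Verdú [6], who related it to the information dimension. Raju and Zhang [7] develop this relation for the loss floor of diffusion training. Gu et al. [8] give an exact Fisher information decomposition on flat supports, and note that a controlled curvature remainder needs further analysis.

Van Trees inequalities on manifolds [9] bound average risks at finite noise through the Fisher information of the prior. They cannot be applied directly to the set where a model underestimates, because conditioning on a set generally makes that information infinite.

**Pointwise Theory for Exact Scores.** The pointwise corollary in [1] assumes the optimal model. For the related estimator FLIPD [4], Leung et al. [10] prove consistency with the exact score. Seo et al. [11] bound its bias by $O(\sigma^2)$, with constants that may depend on the reach and the ambient dimension, and list the treatment of learned scores as an open direction. Brosse and Dalalyan [12] expand the exact score near boundaries and corners. We know of no earlier bound of the kind proved here for arbitrary models.

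**Superefficiency.** A point with $\mathcal L(x)<d$ is a point of superefficiency, such as the center of a James–Stein estimator [13]. Le Cam [14] showed that asymptotic superefficiency is confined to null sets. Barron and Hengartner [15] gave an information-theoretic proof for Kullback–Leibler loss, building on work of Rissanen. At a single noise level the superefficient set can have mass that stays positive as $\sigma\to0$, and that mass is what we bound.

**Origin of the Techniques.** For flat, uniform data, our tail bound follows by applying the classical entropy bound on mean squared error [16], also used in [1], to a conditioned prior. To handle curvature we add a random velocity and apply a volume-preserving flow. This device comes from Hamiltonian and geodesic Monte Carlo [17] and from Hamiltonian variational bounds [18]. The matching construction combines shrinkage with random coding for the unconstrained Gaussian channel [19].

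## 3 Score Matching as a Pointwise LID Bound

We first turn the two scales in the High-Resolution Assumption of [1] into parameters. Neither has to be small.

**Definition 3.1 (Regular Data).** Let $\mathcal M$ be a smooth, complete Riemannian manifold of dimension $d\ge1$, without boundary, isometrically immersed in $\mathbb R^n$. Let $p$ be a positive $C^1$ probability density on $\mathcal M$. Assume that the second fundamental form and the density satisfy

$$|\mathrm{II}(v,v)|\le\kappa|v|^2\quad\text{for all tangent vectors }v,\qquad |\nabla\log p|\le\beta .$$

The data point is $x=z+\hat\sigma\zeta$, where $z\sim p$ and $\zeta\sim\mathcal N(0,I_n)$ are independent and $\hat\sigma\ge0$. We denote its law by $\mu$ and set

$$m=n-d,\qquad \rho=\frac{\hat\sigma^2}{\sigma^2+\hat\sigma^2},\qquad \eta=\sigma\kappa\sqrt{d(d+3)} .$$

In this notation, the right side of (1) is $d+\rho m$.

**Theorem 3.2 (Pointwise DSM Loss Lower Bound).** *For regular data and any $\sigma>0$, define*

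$$B(t)=d\,e^{-2t^2/d}+\rho\,(m-2t\sqrt m)-\tfrac32\eta^2-5\eta\sqrt{\rho m}.$$

*For every model $\theta$ and every probability measure $\nu$ with $\mathrm{KL}(\nu\|\mu)\le k<\infty$,*

$$\mathbb E_{x\sim\nu}[\mathcal L_{\rm DSM}(x,\sigma,\theta)]\ \ge\ B\big(\sqrt k+\sigma\beta\big).\tag{2}$$

*In particular, for every $\alpha\in(0,1)$, with probability at least $1-\alpha$ over $x\sim\mu$,*

$$\mathcal L_{\rm DSM}(x,\sigma,\theta)\ \ge\ B\big(\sqrt{\log(1/\alpha)}+\sigma\beta\big).\tag{3}$$

The proof is in Appendix A.1. For thin data ($\hat\sigma=0$), (3) implies

$$\mathcal L(x)\ \ge\ d-2\big(\sqrt{\log(1/\alpha)}+\sigma\beta\big)^2-\tfrac32\sigma^2\kappa^2d(d+3).\tag{4}$$

For example, at small noise any model reports at least $d-9.3$ on 99% of the data. This is true whether $d$ is $16$ or $16{,}000$, and however poorly the model was trained.

For thick data, a fluctuation of order $\sqrt m$ is unavoidable (Appendix B). It disappears when we average over the thickness.

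**Corollary 3.3 (Averaging over the Thickness).** *For regular data, every $\sigma>0$ and every model,*

$$\mathbb E_x[\mathcal L(x)]\ \ge\ d+\rho m-2\sigma^2\beta^2-\tfrac32\eta^2 .\tag{5}$$

*Moreover, with probability at least $1-\alpha$ over $z\sim p$,*

$$\mathbb E_\zeta[\mathcal L(z+\hat\sigma\zeta)]\ \ge\ d+\rho m-2\big(\sqrt{\log(1/\alpha)}+\sigma\beta\big)^2-\tfrac32\eta^2 .$$

The proof is in Appendix A.2. Inequality (5) is (1) with an explicit error that depends on neither $n$ nor $\hat\sigma$. Appendix B shows that neither of its constants, $2$ and $3/2$, can be replaced by a number below $1$.

The accuracy metric used in [1] is the mean absolute error (MAE). Our lower tail controls it from both sides.

**Corollary 3.4 (The Population Loss Determines the MAE).** *For regular data with $\hat\sigma=0$, suppose that $\mathcal E=\mathbb E_x[\mathcal L(x)]-d$ is finite. Then*

$$\mathcal E\ \le\ \mathbb E_x|\mathcal L(x)-d|\ \le\ \mathcal E+4\big(e^{-1/2}+\sigma\beta\big)^2+3\eta^2 .$$

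*If $\Gamma:=\max(\mathcal E,0)+2\sigma^2\beta^2+\frac32\eta^2$ is at most $\frac12$, then also*

$$\mathbb E_x|\mathcal L(x)-d|\ \le\ \mathcal E+\sqrt{8\Gamma}+4\sigma\beta .$$

The proof is in Appendix A.3. As $\sigma\to0$, the first two bounds differ by $4/e<1.5$. Comparing the model with the exact score through the Cauchy–Schwarz inequality would instead leave a gap of $2\sqrt{d\,\mathcal E}$.

Next we drop Definition 3.1. Call a probability measure *$d$-rectifiable*, for $d\ge1$, if it is absolutely continuous with respect to $d$-dimensional Hausdorff measure on a countable union of $d$-dimensional $C^1$ submanifolds. This allows boundaries, corners, unbounded curvature and discontinuous densities.

**Theorem 3.5 (Tightness on Every Rectifiable Distribution).** *Let $\mu$ be $d$-rectifiable and let $0<\ell<d$. Put*

$$\Lambda=\frac d2\log\frac d\ell,\qquad F_\sigma(\ell)=\sup_\theta\ \mu\{x:\mathcal L_{\rm DSM}(x,\sigma,\theta)\le\ell\}.$$

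*Then*

$$\limsup_{\sigma\to0}F_\sigma(\ell)\ \le\ e^{-\Lambda}=(\ell/d)^{d/2}\ \le\ e^{-(d-\ell)/2}.$$

*If $\Lambda\ge2$, then with an absolute constant $C$,*

$$\liminf_{\sigma\to0}F_\sigma(\ell)\ \ge\ e^{-\Lambda-C\sqrt{\Lambda\log\Lambda}} .$$

The proof is in Appendix A.4. Thus the exponent given by the term $de^{-2t^2/d}$ in Theorem 3.2 is optimal as $\Lambda\to\infty$, uniformly in $d$. Taking $1\ll d-\ell\ll d$ shows that the coefficient $2$ of $\log(1/\alpha)$ in (4) cannot be reduced.

**Remark 3.6 (Stratified Data).** Our lower bounds on the loss hold for all models, so they apply separately to each component of a mixture. For regular components, (3) holds with the dimension and parameters of the component that generated $x$. For a countable mixture of rectifiable components, let $d(x)$ be the dimension of that component. Theorem 3.5 and dominated convergence give, for every $a>0$,

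$$\limsup_{\sigma\to0}\ \sup_\theta\ \Pr\big[\mathcal L(x)\le d(x)-a\big]\le e^{-a/2}.$$

The components may intersect.

### 3.1 Connection with Implicit Score Matching

The scaled implicit loss [3] is $\mathcal L_{\rm ISM}=\sigma^2\nabla\cdot s_\theta+\frac{\sigma^2}2|s_\theta|^2$. Suppose $s_\theta$ is $C^1$ with a polynomially bounded derivative. Gaussian integration by parts gives

$$\mathcal L(x)=n+2\,\mathbb E_\epsilon[\mathcal L_{\rm ISM}(x+\sigma\epsilon)],$$

so our lower bounds transfer to the implicit loss. In particular, (5) becomes

$$\mathbb E[\mathcal L_{\rm ISM}]\ \ge\ -\tfrac12(1-\rho)m-\sigma^2\beta^2-\tfrac34\eta^2 .$$

The leading term improves the bound $-(1-\rho)m$ of [1] by a factor of two.

### 3.2 Connection with FLIPD

FLIPD evaluates $n+\sigma^2(\nabla\cdot s_\theta+|s_\theta|^2)$ at the clean point, and it admits no analogue of Theorem 3.2. To see this, take $\mathcal M=\mathbb R^d\times\{0\}$ with $d<n$, and a smooth bump function $\chi$ equal to $1$ near $0$. Add $c\,y_n\chi(y_n/\delta)$ to the last coordinate of $s_\theta(y)$. This shifts FLIPD by the arbitrary amount $c\sigma^2$ on all of $\mathcal M$, while $\sqrt{\mathcal L}$ changes by only $O(\delta)$.

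## 4 Discussion

**The Direction of Model Error.** At small noise, a model can overestimate the LID by any amount, but it can substantially underestimate it only on an exponentially small set. For thin data, the $\alpha$-quantile of the loss plus $2\log(1/\alpha)$ is therefore an upper bound on $d$, up to the finite-noise terms in (4). This requires no assumption on training.

**Limitations.** The model is fixed before $x$ is drawn, so the results concern held-out points rather than memorized training points. The loss $\mathcal L(x)$ is an expectation over the noise, and finitely many noise draws add Monte Carlo error. Thickness is modeled as isotropic pre-smoothing. Theorem 3.5 gives no rate in $\sigma$, and we do not know whether its term $\sqrt{\Lambda\log\Lambda}$ is necessary. We report no experiments.

## 5 Conclusion

Up to explicit corrections, the intrinsic dimension lower bounds the denoising loss of every score model at most individual points. The exceptional fraction decays exponentially in the size of the underestimate, and the exponent is optimal on every rectifiable distribution. As a result, the population loss of a model essentially determines its mean absolute error as a LID estimator.

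## Appendix A: Proofs

**Definition A.1 (Notation).**

- $P_z$ and $N_z=I-P_z$ are the orthogonal projections onto the tangent and normal spaces at $z\in\mathcal M$.
- $\varphi_j$ is the standard Gaussian density on a $j$-dimensional Euclidean space.
- $D(y)=y-\sigma\epsilon_\theta(y)$ is the denoiser, so $\mathcal L(x)=\sigma^{-2}\,\mathbb E|D(x+\sigma\epsilon)-x|^2$.

We use two classical facts. By *Liouville's theorem*, the geodesic flow of a complete manifold is a bijection of $T\mathcal M$ that preserves the measure $d\mathrm{vol}(z)\,dv$. The *entropy inequality* [20, Ch. 4] says that if $\mathrm{KL}(\mathbb Q\|\mathbb P)\le k$ and $W$ is $\mathbb Q$-integrable, then

$$\mathbb E_{\mathbb Q}W\le k+\log\mathbb E_{\mathbb P}\,e^W.\tag{6}$$

### A.1 Proof of Theorem 3.2: Pointwise DSM Loss Lower Bound

The idea is to move $z$ along a random geodesic to a point $z'$ that explains the noisy observation about equally well. A very accurate denoiser would let us undo this move too precisely, contradicting conservation of volume.

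**Setup.** Dividing all lengths by $\sigma$ replaces $(\kappa,\beta,\hat\sigma)$ by $(\sigma\kappa,\sigma\beta,\hat\sigma/\sigma)$ and preserves $\rho$ and $\eta$. So assume $\sigma=1$, and put $t=\sqrt k+\beta$. We may assume $\mathbb E_\nu\mathcal L<\infty$.

Under $\mathbb P$, draw $z\sim p$ and $\zeta,\epsilon\sim\mathcal N(0,I_n)$ independently. Given these, draw a standard Gaussian vector $\xi\in T_z\mathcal M$. Write $P=P_z$ and $N=N_z$, and set

$$x=z+\hat\sigma\zeta,\qquad y=x+\epsilon,\qquad v=P\epsilon+\xi,\qquad w=D(y)-x .$$

Let $\mathbb Q$ have density $\frac{d\nu}{d\mu}(x)$ with respect to $\mathbb P$, so that $\mathrm{KL}(\mathbb Q\|\mathbb P)\le k$. For a random vector $V$, write $\|V\|=(\mathbb E_{\mathbb Q}|V|^2)^{1/2}$. We must bound $\|w\|^2=\mathbb E_\nu\mathcal L$ from below.

The conditional law of $(\epsilon,\xi)$ given $(z,\zeta)$ is the same under $\mathbb P$ and $\mathbb Q$. Hence, under both, $v$ is conditionally $\mathcal N(0,2I)$ on $T_z\mathcal M$, and

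$$\mathbb E[\epsilon\mid z,\zeta,v]=\tfrac v2,\quad \mathbb E|v|^2=2d,\quad \mathbb E|v|^4=4d(d+2),\quad \mathbb E|v|^6=8d(d+2)(d+4).\tag{7}$$

Let $(z_s,v_s)$ be the geodesic flow started at $(z,v)$. Write

$$z'=z_1,\quad v'=v_1,\quad P'=P_{z'},\quad N'=N_{z'},\quad \Delta=z'-z,\quad u=v'-\Delta .$$

**Lemma A.2 (Geodesic Estimates).** *We have*

$$|\Delta|^2-\langle v,\Delta\rangle\le\frac{\kappa^2|v|^4}8,\qquad |u|\le\frac{\kappa|v|^2}2,\qquad |P'u|\le\frac{\kappa^2|v|^3}6,\qquad |P'N|_F^2\le d\kappa^2|v|^2,$$

*where $|\cdot|_F$ is the Frobenius norm. Consequently $\|u\|\le\eta$ and $\|P'u\|\le\eta^2/(2\sqrt d)$.*

*Proof.* Polarization gives $|\mathrm{II}(a,b)|\le\kappa|a||b|$. A parallel field $E_s$ along the geodesic has ambient derivative $\mathrm{II}(v_s,E_s)$, which is normal at $z_s$ and has length at most $\kappa|v||E_s|$. In particular, $\dot v_s$ is normal and $|\dot v_s|\le\kappa|v|^2$. Integration by parts gives

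$$\Delta-v=\int_0^1(1-s)\,\dot v_s\,ds,\qquad u=\int_0^1s\,\dot v_s\,ds .$$

Both vectors therefore have length at most $\kappa|v|^2/2$. Since $|\Delta|\le|v|$,

$$|\Delta|^2-\langle v,\Delta\rangle=\tfrac12\big(|\Delta|^2-|v|^2+|\Delta-v|^2\big)\le\kappa^2|v|^4/8 .$$

For a parallel unit field $E_s$ we have $\langle E_s,\dot v_s\rangle=0$, so

$$\langle E_1,u\rangle=\int_0^1s\,\langle E_1-E_s,\dot v_s\rangle\,ds\le\kappa^2|v|^3\int_0^1s(1-s)\,ds=\frac{\kappa^2|v|^3}{6}.$$

This bounds $|P'u|$, because $E_1$ is an arbitrary unit tangent vector at $z'$. Also $|NE_1|=|N(E_1-E_0)|\le\kappa|v|$. Summing squares over an orthonormal frame bounds $|NP'|_F^2=|P'N|_F^2$.

The last two claims follow from (7), $(d+2)(d+4)\le(d+3)^2$ and $\sqrt8/6\le1/2$. ∎

**Lemma A.3 (Density Variation).** *We have $k+\mathbb E_{\mathbb Q}\log\frac{p(z)}{p(z')}\le t^2$.*

*Proof.* Put $G(s)=k+\mathbb E_{\mathbb Q}\log\frac{p(z)}{p(z_s)}$. By dominated convergence, $G$ is $C^1$ and

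$$G'(s)=-\mathbb E_{\mathbb Q}\langle\nabla\log p(z_s),v_s\rangle .$$

For $b\ge0$, let

$$W=\log\frac{p(z_s)}{p(z)}-b\,\langle\nabla\log p(z_s),v_s\rangle .$$

Under $\mathbb P$, the density of $(z,v)$ is $p(z)$ times a function of $|v|$. Liouville's theorem and $|v_s|=|v|$ give

$$\mathbb E_{\mathbb P}\,e^W=\mathbb E_{\mathbb P}\,e^{-b\langle\nabla\log p(z),v\rangle}\le e^{b^2\beta^2}.$$

By (6), $bG'(s)\le G(s)+b^2\beta^2$. Taking $b=0$ shows $G\ge0$, and optimizing over $b$ shows $G'\le2\beta\sqrt G$. Thus $(\sqrt{G+\delta})'\le\beta$ for every $\delta>0$. Integrating and letting $\delta\to0$ gives $\sqrt{G(1)}\le\sqrt k+\beta$. ∎

**Lemma A.4 (Reversing the Move).** *Let $A:\mathbb R^n\to\mathbb R^n$ be Borel, and suppose $S_A:=\|P'(A(y)-x+u)\|$ is finite. Let $F>0$ satisfy $\mathbb E_{\mathbb P}F(z,\zeta,y)\le1$, with $\log F(z',\zeta,y)$ integrable under $\mathbb Q$. Then $S_A>0$ and*

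$$\mathbb E_{\mathbb Q}\log F(z',\zeta,y)+d\log\frac{\sqrt d}{S_A}\ \le\ t^2+\frac{\eta^2}4 .\tag{8}$$

*Proof.* With respect to $d\mathrm{vol}(z)\,dv\,d\zeta\,dy$, the $\mathbb P$-density of $(z,v,\zeta,y)$ is

$$q_0=p(z)\,\varphi_n(\zeta)\,\varphi_n(\epsilon)\,\varphi_d(\xi).$$

For $\lambda>0$, define

$$q(z,v,\zeta,y)=p(z)\,\varphi_n(\zeta)\,\varphi_n(y-z-\hat\sigma\zeta)\,F(z,\zeta,y)\;\lambda^{d/2}\varphi_d\Big(\sqrt\lambda\,\big[v+P_z(A(y)-z-\hat\sigma\zeta)\big]\Big).$$

Integrating first in $v$ shows that $\int q=\mathbb E_{\mathbb P}F\le1$. Let $W=\log\big(q(z',v',\zeta,y)/q_0\big)$. By Liouville's theorem, $\mathbb E_{\mathbb P}\,e^W=\int q\le1$. Hence (6) gives $\mathbb E_{\mathbb Q}W\le k$, since every term in the expansion

$$W=\log\frac{p(z')}{p(z)}-\frac{|\epsilon-\Delta|^2-|\epsilon|^2}2+\log F(z',\zeta,y)+\frac d2\log\lambda-\frac\lambda2|P'(A(y)-x+u)|^2+\frac{|\xi|^2}2$$

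is $\mathbb Q$-integrable.

The vector $\Delta$ is a function of $(z,v)$. By (7) and Lemma A.2,

$$\mathbb E_{\mathbb Q}\big[|\epsilon-\Delta|^2-|\epsilon|^2\big]=\mathbb E_{\mathbb Q}\big[|\Delta|^2-\langle v,\Delta\rangle\big]\le\eta^2/2 .$$

Together with Lemma A.3 and $\mathbb E_{\mathbb Q}|\xi|^2=d$, this yields

$$\mathbb E_{\mathbb Q}\log F(z',\zeta,y)+\frac d2(1+\log\lambda)-\frac\lambda2S_A^2\le t^2+\frac{\eta^2}4 .$$

This holds for all $\lambda>0$, so $S_A>0$. Taking $\lambda=d/S_A^2$ proves (8). ∎

We now split the error at the *new* point $z'$:

$$\|w\|^2=\|P'w\|^2+\|N'w\|^2 .$$

In both parts we use $(a-b)_+^2\ge a^2-2ab$ for $a,b\ge0$.

**1. Tangent component.** Apply (8) with $A=D$ and $F=1$:

$$\|P'(w+u)\|\ge\sqrt d\,e^{-(t^2+\eta^2/4)/d}\ge\sqrt d\Big(e^{-t^2/d}-\frac{\eta^2}{4d}\Big).$$

Subtracting $\|P'u\|\le\eta^2/(2\sqrt d)$ gives $\|P'w\|\ge\sqrt d\,\big(e^{-t^2/d}-\frac{3\eta^2}{4d}\big)$. Therefore

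$$\|P'w\|^2\ge d\,e^{-2t^2/d}-\tfrac32\eta^2 .\tag{9}$$

If $\rho m=0$, this already proves (2).

**2. Normal component.** Suppose $\rho m>0$. For $b>0$, let

$$F(z,\zeta,y)=(1+2b\rho)^{m/2}\exp\big(-b\,|N_z(D(y)-z-\hat\sigma\zeta)|^2\big).$$

Under $\mathbb P$ and given $(z,y)$, the vector $\hat\sigma\zeta$ is Gaussian with covariance $\rho I_n$. A Gaussian vector $V$ with covariance $\rho I_m$ and any mean satisfies $\mathbb Ee^{-b|V|^2}\le(1+2b\rho)^{-m/2}$. Hence $\mathbb E_{\mathbb P}F\le1$. Since $N'v'=0$,

$$\log F(z',\zeta,y)=\tfrac m2\log(1+2b\rho)-b\,|N'(w+u)|^2 .$$

This time take $A(y)=y$. Given $z$, the vector $N\epsilon$ is a standard Gaussian in the normal space, independent of $(\zeta,P\epsilon,\xi)$ and hence of $P'$. By Lemma A.2,

$$\|P'\epsilon\|^2=\|P'P\epsilon\|^2+\mathbb E_{\mathbb Q}|P'N|_F^2\le d+2\kappa^2d^2\le d+2\eta^2 .$$

Thus $S_A\le\|P'\epsilon\|+\|P'u\|\le\sqrt d\,\big(1+\frac{3\eta^2}{2d}\big)$, and (8) gives

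$$\tfrac m2\log(1+2b\rho)-b\,\|N'(w+u)\|^2\le t^2+\tfrac14\eta^2+\tfrac32\eta^2\le t^2+2\eta^2 .$$

Use $\log(1+a)\ge a-a^2/2$ and optimize over $b$:

$$\|N'(w+u)\|^2\ge\sup_{b>0}\Big(\rho m-b\rho^2m-\frac{t^2+2\eta^2}b\Big)=\rho m-2\rho\sqrt{m(t^2+2\eta^2)}=:T .$$

If $T>0$, then $\|u\|\le\eta$ and $T\le\rho m$ give

$$\|N'w\|^2\ge(\sqrt T-\eta)_+^2\ge T-2\eta\sqrt{\rho m}.$$

If $T\le0$, the resulting bound on $\|N'w\|^2$ is trivial. Since $\rho\le\sqrt\rho$ and $2\sqrt2+2\le5$, in both cases

$$\|N'w\|^2\ge\rho(m-2t\sqrt m)-5\eta\sqrt{\rho m}.\tag{10}$$

Adding (9) and (10) proves (2).

**3. The pointwise statement.** Let $\Omega$ be the set where (3) fails, and suppose $\mu(\Omega)>\alpha$. Then $\nu=\mu(\cdot\mid\Omega)$ has $\mathrm{KL}(\nu\|\mu)\le\log(1/\alpha)$, while $\mathbb E_\nu\mathcal L$ is strictly smaller than the right side of (3). This contradicts (2). ∎

### A.2 Proof of Corollary 3.3: Averaging over the Thickness

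Put $\tau^2=\sigma^2+\hat\sigma^2$. The vectors $\omega=(\sigma\epsilon+\hat\sigma\zeta)/\tau$ and $\omega'=(\hat\sigma\epsilon-\sigma\zeta)/\tau$ are independent standard Gaussians. The observation equals $z+\tau\omega$, and $\epsilon=\sqrt{1-\rho}\,\omega+\sqrt\rho\,\omega'$. With $\epsilon_{\theta'}=\epsilon_\theta/\sqrt{1-\rho}$, it follows that

$$\mathbb E_\zeta\,\mathcal L_{\rm DSM}(z+\hat\sigma\zeta,\sigma,\theta)=\rho n+(1-\rho)\,\mathcal L_{\rm DSM}(z,\tau,\theta').$$

Apply Theorem 3.2 to the thin data $z$ at noise level $\tau$, using (2) with $k=0$ for the first claim and (4) for the second. Both claims then follow from $\rho n+(1-\rho)d=d+\rho m$ and $(1-\rho)\tau^2=\sigma^2$. ∎

### A.3 Proof of Corollary 3.4: Mean Absolute Error

Let $U=d-\mathcal L$, $\Omega=\{U>0\}$ and $\alpha=\mu(\Omega)$. Since $\mathbb E|U|=\mathcal E+2\,\mathbb EU_+$, it suffices to bound $\mathbb EU_+$, and we may assume $\alpha>0$. By (2),

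$$\mathbb E_\nu U\le2(\sqrt k+\sigma\beta)^2+\tfrac32\eta^2\qquad\text{whenever }\mathrm{KL}(\nu\|\mu)\le k.\tag{11}$$

Taking $\nu=\mu(\cdot\mid\Omega)$ and using $\alpha\log(1/\alpha)\le1/e$ gives

$$\mathbb EU_+=\alpha\,\mathbb E_\nu U\le2(e^{-1/2}+\sigma\beta)^2+\tfrac32\eta^2 .$$

For the second claim, take $d\nu/d\mu=1+s(\mathbf 1_\Omega-\alpha)$ with $0<s\le1$. Then $\mathrm{KL}(\nu\|\mu)\le\chi^2(\nu\|\mu)\le s^2/4$, and $\mathbb E_\nu U=s\,\mathbb EU_+-(1-s\alpha)\mathcal E$. Now (11) gives

$$\mathbb EU_+\le\Gamma/s+s/2+2\sigma\beta .$$

When $\Gamma\le1/2$, the infimum over $s\in(0,1]$ is $\sqrt{2\Gamma}+2\sigma\beta$. ∎

### A.4 Proof of Theorem 3.5: Tightness on Rectifiable Distributions

**Decomposition.** Fix $\delta\in(0,1)$. A $C^1$ submanifold is locally the graph of a $\delta$-Lipschitz map over a tangent plane, and Kirszbraun's theorem extends that map to the whole plane. By inner regularity, there are finitely many disjoint compact sets $K_i$, of total mass at least $1-\delta$, with

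$$K_i\subset\Psi_i(V_i),\qquad\Psi_i(u)=u+\psi_i(u).$$

Here $V_i$ is a $d$-dimensional subspace and $\psi_i:V_i\to V_i^\perp$ is $\delta$-Lipschitz. Lipschitz maps send Lebesgue null sets to Hausdorff null sets, so $\mu|_{K_i}$ is the image under $\Psi_i$ of $f_i(u)\,du$ for some nonnegative $f_i\in L^1(V_i)$. Let $P_i$ be the orthogonal projection onto $V_i$.

**1. Upper bound.** Fix one piece and drop its index. Fix a cube $Q\subset V$. For a given model, let $\Omega=\{u\in Q:\mathcal L(\Psi(u))\le\ell\}$, and suppose its volume $|\Omega|$ is positive. Draw $U$ uniformly from $\Omega$ and put $Y=\Psi(U)+\sigma\epsilon$. Write $h$ for differential entropy.

We have $\mathbb E|U-PD(Y)|^2\le\sigma^2\ell$. Gaussians maximize entropy for a given second moment, so

$$\log|\Omega|+\tfrac n2\log(2\pi e\sigma^2)-h(Y)=h(U\mid Y)\le\tfrac d2\log(2\pi e\sigma^2)-\Lambda .\tag{12}$$

To bound $h(Y)$, set

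$$Z=(I-P)Y-\psi(PY)=\sigma(I-P)\epsilon+\psi(U)-\psi(U+\sigma P\epsilon).$$

The shear $Y\mapsto(PY,Z)$ preserves volume, so $h(Y)\le h(PY)+h(Z)$. Since $\mathbb E|Z|^2\le\sigma^2(n-d+\delta^2d)$, cross-entropy against $\mathcal N(0,\sigma^2I_{n-d})$ gives

$$h(Z)\le\tfrac{n-d}2\log(2\pi e\sigma^2)+\delta^2d/2 .$$

When $n=d$, the variable $Z$ is simply omitted. Cross-entropy against the density proportional to $e^{-\operatorname{dist}(u,Q)/\sqrt\sigma}$ gives

$$h(PY)\le\log\int_Ve^{-\operatorname{dist}(u,Q)/\sqrt\sigma}\,du+\sqrt{\sigma d}=\log|Q|+o(1),$$

where the $o(1)$ does not depend on the model. Substituting into (12),

$$|\Omega|\le|Q|\,e^{-\Lambda+\delta^2d/2+o(1)} .$$

Each $f_i$ is an $L^1$ limit of finite nonnegative combinations of indicators of cubes. Hence

$$\limsup_{\sigma\to0}F_\sigma(\ell)\le e^{-\Lambda+\delta^2d/2}+\delta .$$

Letting $\delta\to0$ proves the upper bound. The inequality $\Lambda\ge(d-\ell)/2$ follows from $\log(d/\ell)\ge1-\ell/d$.

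**2. A periodic model on flat space.** The *density* of a periodic set is the fraction of a period cell that it occupies.

**Lemma A.5.** *If $\Lambda\ge2$, there are a bounded periodic Borel map $g:\mathbb R^d\to\mathbb R^d$ and a number $\ell'<\ell$ such that*

$$\mathcal G=\{u:\mathbb E|\epsilon-g(u+\epsilon)|^2\le\ell'\},\qquad\epsilon\sim\mathcal N(0,I_d),$$

*has density at least $e^{-\Lambda-C\sqrt{\Lambda\log\Lambda}}$.*

*Proof.* All implied constants are absolute.

*Reduction to $d\le9\Lambda^2$.* Let $a=d-\ell\le2\Lambda$ and $j=\lceil8\Lambda^2\rceil$. If $j<d$, let $g$ act on the first $j$ coordinates and vanish on the rest, each of which contributes loss $1$. This replaces $(d,\ell)$ by $(j,j-a)$, and $\Lambda$ by

$$\Lambda_j=\sum_{i\ge1}\frac{a^i}{2i\,j^{i-1}} .$$

The series decreases in $j$, and $a/j\le1/8$. Therefore $\Lambda\le\Lambda_j\le a/2+a^2/(2j)\le\Lambda+1/4$, and $j\le9\Lambda_j^2$. So we may assume $d\le9\Lambda^2$.

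*Parameters.* Set

$$s=\frac\ell d\,e^{-2/d},\qquad b=4\log\frac{48d^2}s,\qquad R_0^2=\frac d{1-s},\qquad r^2=sR_0^2,\qquad R=R_0+\sqrt{2b}.$$

Then $s^{d/2}=e^{-\Lambda-1}$ and $r^2+d=R_0^2$. Also $R_0\le\sqrt2\,d$, because $1-e^{-2/d}\ge1/(2d)$. Moreover,

$$b=4\log(48d^2)+8(\Lambda+1)/d,\qquad d(1-s)\le\min\{d,\,2(\Lambda+1)\}.$$

Hence $b\,d(1-s)=O(\Lambda\log\Lambda)$, and

$$(r/R)^d=s^{d/2}\big(1+\sqrt{2b}/R_0\big)^{-d}\ge e^{-\Lambda-1-\sqrt{2b\,d(1-s)}}\ge e^{-\Lambda-O(\sqrt{\Lambda\log\Lambda})}.\tag{13}$$

*The model.* Take a periodic discrete set of centers, to be chosen below. Say that $y$ *decodes to* $c$ if $c$ is the only center with $|y-c|<R$. In that case put $g(y)=(1-s)(y-c)$, and otherwise put $g(y)=0$. Thus $|g|\le R$.

Call $u$ *good for* $c$ if $|u-c|\le r$ and $u+\epsilon$ decodes to $c$ with probability at least $1-4e^{-b}$. Since $4e^{-b}<1/2$, a point is good for at most one center.

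At a good point, successful decoding contributes at most

$$\mathbb E|\epsilon-(1-s)(u+\epsilon-c)|^2\le s^2d+(1-s)^2r^2=sd$$

to the loss. By Cauchy–Schwarz and $(\mathbb E|\epsilon|^4)^{1/4}\le\sqrt2\,d$, failure contributes at most

$$(\sqrt2\,d+R)^2\cdot2e^{-b/2}\le(32d^2+8b)\,e^{-b/2}\le48d^2e^{-b/4}=s,$$

where we used $be^{-b/4}\le2$. So good points have loss at most $\ell':=s(d+1)<sd\,e^{2/d}=\ell$.

*The centers.* If $|u-c|\le r$, then $|u+\epsilon-c|$ is a $1$-Lipschitz function of $\epsilon$ with mean at most $R_0$. Gaussian concentration [20, Ch. 5] gives

$$\Pr(|u+\epsilon-c|\ge R)\le e^{-b}.\tag{14}$$

Suppose first that $d\le\sqrt{\Lambda/\log\Lambda}$, and use the lattice $2R\,\mathbb Z^d$. Its open $R$-balls are disjoint, so by (14) every point within distance $r$ of a center is good. A ball of radius $r$ contains a cube of side $2r/\sqrt d$. The good points thus have density at least $d^{-d/2}(r/R)^d$. Here $d\log d=O(\sqrt{\Lambda\log\Lambda})$, so (13) proves the lemma in this case.

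Otherwise $b=O(\sqrt{\Lambda\log\Lambda})$. Choose an integer $J$ and a length $S>2R$ with $J\operatorname{vol}(B_R)=e^{-b}S^d$, where $B_R$ is a ball of radius $R$. Draw $J$ independent uniform centers in $[0,S)^d$ and extend them periodically.

Fix $u$ and an index $i$. With probability $\operatorname{vol}(B_r)/S^d$, some translate $c$ of the $i$th center lies within distance $r$ of $u$. Condition on such a $c$. By (14) and a union bound, the probability that $u+\epsilon$ fails to decode to $c$, averaged over the other centers, is at most

$$e^{-b}+J\operatorname{vol}(B_R)/S^d=2e^{-b}.$$

By Markov's inequality, $u$ is good for $c$ with conditional probability at least $1/2$. These events are disjoint for different $i$. The expected density of good points is therefore at least

$$\frac{J\operatorname{vol}(B_r)}{2S^d}=\tfrac12e^{-b}(r/R)^d .$$

Some choice of centers achieves at least this value, and (13) completes the proof. ∎

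**3. Lower bound.** Identify each $V_i$ isometrically with $\mathbb R^d$. Take $\delta$ small enough that $(1+\delta^2)\ell'<\ell$. Choose $\omega>0$ so that the closed $\omega$-neighborhoods of the sets $K_i$ are disjoint. On the $i$th neighborhood define

$$D(y)=\Psi_i\big(P_iy-\sigma g(P_iy/\sigma)\big),$$

and elsewhere put $D(y)=y$. This defines a model through $\epsilon_\theta(y)=(y-D(y))/\sigma$.

If $x=\Psi_i(u)\in K_i$ and $|\sigma\epsilon|\le\omega$, then

$$\sigma^{-2}|D(x+\sigma\epsilon)-x|^2\le(1+\delta^2)\,|P_i\epsilon-g(u/\sigma+P_i\epsilon)|^2 .$$

The map $D$ has at most linear growth, uniformly for $\sigma\le1$. By the Gaussian tail bound, the event $|\sigma\epsilon|>\omega$ therefore contributes $o(1)$ to the loss, uniformly on $\bigcup_iK_i$. So for small $\sigma$, we have $\mathcal L(x)\le\ell$ whenever $x=\Psi_i(u)\in K_i$ and $u/\sigma\in\mathcal G$.

Finally, for every $f\in L^1(\mathbb R^d)$,

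$$\int f(u)\,\mathbf 1_{\mathcal G}(u/\sigma)\,du\ \longrightarrow\ \operatorname{density}(\mathcal G)\int f\qquad\text{as }\sigma\to0.$$

This holds for indicators of cubes by counting period cells, and in general by $L^1$ approximation. Summing over the pieces gives

$$\liminf_{\sigma\to0}F_\sigma(\ell)\ge(1-\delta)\operatorname{density}(\mathcal G).$$

Letting $\delta\to0$ proves the theorem. ∎

## Appendix B: Examples of Curvature, Density Variation and Thickness

### B.1 Curvature

Let the data be uniform on the unit sphere in $\mathbb R^{d+1}$, so that $\kappa=1$ and $\beta=\hat\sigma=0$. Take $D(y)=c\,y/|y|$, where $c=\mathbb E\langle x,y/|y|\rangle$ and $y=x+\sigma\epsilon$. By symmetry, $\sigma^2\mathcal L(x)=1-c^2$ at every point.

The Laplacian of $y_1|y|^a$ is $a(a+d+1)\,y_1|y|^{a-2}$. Taylor expansion of the bounded function $y_1/|y|$ at $(1,0,\dots,0)$ therefore gives, for fixed $d$,

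$$c=1-\tfrac d2\sigma^2+\tfrac38d(d-2)\sigma^4+O(\sigma^6),\qquad\mathcal L(x)=d-\sigma^2d\big(d-\tfrac32\big)+O(\sigma^4).$$

For $d\ge2$ and small $\sigma$, the loss is below $d$ everywhere. Taking $d$ large shows that the coefficient of $\eta^2$ in (5) must be at least $1$.

### B.2 Density Variation

Let $\mathcal M=\mathbb R^d=\mathbb R^n$, $\hat\sigma=0$ and $p(z)\propto e^{-\beta\sqrt{\delta^2+|z|^2}}$. Take $\epsilon_\theta=-\sigma\nabla\log p$. Integrating by parts, first in $\epsilon$ and then in $z$, gives

$$\mathbb E_x\mathcal L=d-\sigma^2\,\mathbb E_p|\nabla\log p|^2+o(\sigma^2).$$

As $\delta\to0$, $\mathbb E_p|\nabla\log p|^2\to\beta^2$. So the coefficient of $\sigma^2\beta^2$ in (5) must also be at least $1$.

### B.3 Thickness

Let $\mathcal M=\mathbb R^d\times\{0\}$, with normal projection $N$, and take $\epsilon_\theta(y)=\sigma Ny/(\sigma^2+\hat\sigma^2)$. The Gaussian computation in [1, Appendix B], applied to the normal coordinates, gives

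$$\mathcal L(x)=d+\rho m+\rho(1-\rho)\big(|N\zeta|^2-m\big).$$

Since $|N\zeta|^2$ is chi-squared with $m$ degrees of freedom, the loss has downward fluctuations of order $\rho(1-\rho)\sqrt m$. A term of this order must therefore appear in any pointwise bound for thick data.
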